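# The Clipped Iterations of SGD on Convex $(L_0,L_1)$-Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaash, Levy and Carmon showed that clipped SGD attains the smooth SGD rate on convex $(L_0,L_1)$-smooth functions after about $(L_1R)^2$ steps, where $R$ bounds the initial distance to a minimizer. Their method discards the iterates at which clipping occurs. We show that the worst-case number of such iterates is $\Theta((L_1R)^{4/3})$. This improves the additive term in the complexity of clipped SGD, and no fixed tuning improves it further by more than a logarithm. Keeping these iterates in the average can make the error superpolynomially large until about $(L_1R)^{7/3}$ steps. We also show that the exponent $2$ is achievable with no clipping at all, using a predetermined warm-up, and that no predetermined schedule achieves a smaller one.

## 1 Introduction

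The standard theoretical explanation for gradient clipping rests on the following property, introduced by Zhang et al. [18].

**Definition 1.** A twice-differentiable $f:\mathbb R^d\to\mathbb R$ is $(L_0,L_1)$-smooth if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$.

Let $R$ bound the initial distance to a minimizer, and write $K=L_1R$. The initial gradient can be exponentially large in $K$, so SGD with a constant step size can be exponentially slow. For convex $f$, Gaash, Levy and Carmon [5] prove that clipped SGD has error $\widetilde O(L_0R^2/T+\sigma R/\sqrt T)$ once $T=\widetilde\Omega(K^2)$.

Their algorithm divides the iterations into a clipped set $\mathcal T_1$ and an unclipped set $\mathcal T_2$, and averages only over $\mathcal T_2$. Their proof needs only that $|\mathcal T_1|\le T/2$. We ask: *how many iterations are actually clipped?*

**Why count the clipped iterations.** The count determines how long the method takes to reach its rate. It also bears on two comparisons that [5] makes only experimentally: averaging over $\mathcal T_2$ against averaging everything, and clipping against not clipping.

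**Our contribution.** We determine the count and resolve both comparisons in the worst case.

- At fixed confidence, $|\mathcal T_1|=O(K^{4/3})$, for every horizon and noise level. Clipped SGD therefore reaches error $\epsilon$, also at its last iterate, within
$$\widetilde O\Big(\frac{L_0R^2}{\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}+\frac{\sigma L_1R^2}{\epsilon}+K^{4/3}\Big)$$
steps. Since $\sigma L_1R^2/\epsilon\le \sigma^2R^2/\epsilon^2+K^2$, this implies the complexity bound of [5].
- The exponent $4/3$ is exact. Every fixed choice of step size and threshold needs $\Omega(K^{4/3}/\log K)$ steps.
- Discarding matters. At the horizon where the guarantee of [5] begins, the average of all iterates can have error $\exp(\widetilde\Omega(K^{1/3}))L_0/L_1^2$.
- Plain SGD with a predetermined warm-up matches the guarantee of [5] up to logarithms. Conversely, every predetermined schedule needs $\Omega(K^2/\log K)$ steps. So clipping improves the additive term of the best schedule by a factor of $\widetilde\Theta(K^{2/3})$.

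| Method | Output | Horizon from which the rate $O(L_0R^2/T)$ holds ($\sigma=0$) |
|---|---|---|
| Clipping | average over $\mathcal T_2$, or last iterate | $\Theta(K^{4/3})$ |
| Best predetermined schedule | last iterate | $\widetilde\Theta(K^{2})$ |
| Clipping | average of all iterates | $\Theta(K^{8/3})$ |

Section 2 reviews earlier work, Section 3 states the results with proof sketches, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Related work

**Clipping on convex $(L_0,L_1)$-smooth functions.** With exact gradients, Gorbunov et al. [6] and Vankov et al. [16] obtain the additive term $K^2$. The latter also obtain $K$ times a logarithm of the initial gap, which is again $K^2$ in the worst case. El Bakkali El Kadi et al. [4] extend that bound to single-sample clipping under heavy-tailed noise. To our knowledge these are the best previous additive terms for clipped GD and SGD. Under light-tailed noise we improve both: $K^2$ becomes $K^{4/3}$, and the logarithm becomes its square root.

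**Oracle complexity.** Rudomanov et al. [13, 14] show that the optimal additive term over all algorithms is $\Theta(K)$. They attain it with long normalized steps followed by an accelerated method. Our lower bound shows that clipped SGD cannot attain it.

**Step size schedules.** Warm-up has been derived from generalized smoothness through step sizes that depend on the current optimality gap [1, 12]. Tyurin [15] uses a priori bounds on the gap to set the steps of a deterministic accelerated method. Kovalev and Malinovsky [9] analyze projected GD with scheduled steps on a larger nonsmooth class, and note that near-optimal stochastic guarantees for it are missing. On $L$-smooth functions, occasional long steps accelerate GD polynomially [2]. Theorem 5 shows that they cannot reduce the exponent of $K$.

**Techniques we use.** Lemma 1 is known [6, 13, 16], and [14] uses its third part to count long normalized steps. Monotonicity of the gradient norm without noise appears in [6]. Lemma 3(b) adapts the last-iterate argument of Zamani and Glineur [17] and Liu and Zhou [11]. Gupta et al. [7] build long gradient paths from separable functions with geometrically spaced scales, as we do in Theorem 2. Kornowski and Shamir [8] use overshooting to restrict the long steps of a schedule.

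## 3 Analysis

**Notation.** Norms are Euclidean. We write $\Delta(x)=f(x)-f(x^\star)$ and $\phi(s)=e^s-1-s$. Along a trajectory,
$$\Delta_t=\Delta(x_t),\quad R_t=\|x_t-x^\star\|,\quad G_t=\|\nabla f(x_t)\|,\quad P_t=\langle\nabla f(x_t),x_t-x^\star\rangle .$$
For a horizon $T$ and $\delta\in(0,1)$, set $\ell=2+\log(T/\delta)$ and $D=K\sqrt{2\log(e/\delta)}$.

**Problem setting.** We make two assumptions throughout.

**Assumption 1.** The function $f$ is convex and $(L_0,L_1)$-smooth, with a minimizer $x^\star$ satisfying $\|x_0-x^\star\|\le R$. Here $L_0>0$ and $K=L_1R\ge1$.

**Assumption 2.** Each oracle call uses fresh randomness, $\mathbb E\,\mathcal G(x)=\nabla f(x)$, and $\|\mathcal G(x)-\nabla f(x)\|\le\sigma$ almost surely.

As in [5], the reduction of Attia and Koren [3] extends the upper bounds to sub-Gaussian noise. It replaces $\sigma$ by $O(\sigma\sqrt\ell)$ and adds $\delta$ to the failure probability. Our lower bounds use exact gradients.

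**Algorithms.** At step $t$, clipped SGD draws two independent samples $g_t^c,g_t$ of $\mathcal G(x_t)$ and sets
$$x_{t+1}=x_t-\gamma_tg_t,\qquad \gamma_t=\eta\min\{1,c/\|g_t^c\|\}.$$
Let $\mathcal T_1=\{t<T:\|g^c_t\|\ge c\}$, and let $\mathcal T_2$ contain the other $t<T$. The output $\bar x$ is the average of $x_t$ over $\mathcal T_2$, or $x_0$ if $\mathcal T_2$ is empty. Unless stated otherwise,
$$c=\max\Big\{\frac{10L_0}{L_1},\ \frac{\sigma\sqrt T}{L_1R},\ 10\sigma\sqrt\ell\Big\},\qquad \eta=\frac1{16(L_0+L_1c)}.\tag{1}$$
The third entry keeps the threshold above the noise. It is inactive when $T\ge100\ell K^2$, so on the horizons treated in [5] this is their "standard clipping" method, without projection. The target error is
$$\varepsilon_T=\frac{4R^2\log(e/\delta)}{\eta T}+3\eta\sigma^2\ell=O\Big(\log\frac e\delta\cdot\frac{(L_0+\sigma L_1\sqrt\ell)R^2}{T}+\frac{\ell\sigma R}{\sqrt T}\Big).$$

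### 3.1 Clipped SGD

**Theorem 1.** With probability at least $1-2\delta$,
$$|\mathcal T_1|\le N:=221\min\Big\{D^{4/3},\ D\sqrt{\log(e+L_1^2\Delta_0/L_0)}\Big\}.$$
On the same event, if $T\ge2N$ then $\Delta(\bar x)\le\varepsilon_T$ and $\Delta(x_T)\le\varepsilon_T$.

**Proof sketch.** Take $L_0=L_1=1$ and call $P_t/G_t$ the *margin*. A clipped step reduces the squared distance by about its margin, so $O(K^2/J)$ clipped steps have margin at least $J$.

A margin below $J$ has two consequences: the step shrinks the gap by a factor $1-\Omega(1/J)$, and the gap is already at most $e^{O(J)}$. We show that noise cannot undo this progress, so there are $O(J^2)$ such steps. Now choose $J=K^{2/3}$.

The matching lower bound applies to every gradient method with short steps.

**Theorem 2.** Let $m$ be even with $4\le m\le(K/8)^{2/3}$. There is an instance of Assumption 1 in $\mathbb R^m$, with $\Delta_0\le2K4^mL_0/L_1^2$, that has the following property. Suppose $x_{t+1}=x_t-\gamma_t\nabla f(x_t)$ with $\gamma_t\ge0$ and $\|x_{t+1}-x_t\|\le h/L_1$ for all $t$. Then every $x$ in the convex hull of $\{x_t:t\le K\sqrt m/(32h)\}$ satisfies
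$$\|\nabla f(x)\|\ge2^mL_0/L_1\qquad\text{and}\qquad\Delta(x)\ge2^mL_0/L_1^2 .$$

For $\sigma=0$, the largest $m$ gives $\Omega(K^{4/3})$ clipped iterations. Smaller values $m\ge\log K$ match the second bound in $N$. The instance has $m$ coordinates with geometrically spaced slopes, which a gradient method must traverse almost one at a time.

Longer steps make clipping unstable, so retuning does not help.

**Corollary 1.** Let $K$ exceed an absolute constant, and fix any $\eta>0$ and $c\in(0,\infty]$. Suppose clipped GD guarantees $\Delta(x_T)\le L_0R^2$ on every instance of Assumption 1. Then $T=\Omega(K^{4/3}/\log K)$. The same holds with $\bar x$ in place of $x_T$.

### 3.2 Averaging all iterates

Let $\hat x=\frac1T\sum_{t<T}x_t$.

**Theorem 3.** (a) On the event of Theorem 1, if $T\ge2N$ then
$$\Delta(\hat x)\le4e^s\varepsilon_T+\frac{L_0}{L_1^2}\,\phi(2s),\qquad s=\frac{442D^{7/3}}T.$$
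(b) Let $\sigma=0$, $K\ge64$ and $T\ge K^{5/3}$. For an absolute constant $c_0>0$, some instance of Assumption 1 has
$$\Delta(\hat x)\ge\frac{L_0}{L_1^2}\,\phi\Big(\frac{c_0K^{7/3}}T\Big).$$

The error is thus exponential in $K^{7/3}/T$ until $T\approx K^{7/3}$. Since $\phi(s)\asymp s^2$ for $s\le1$, it falls to the rate $L_0R^2/T$ only at $T\approx K^{8/3}$.

### 3.3 SGD without clipping

Now consider $x_{t+1}=x_t-\gamma_tg_t$ with step sizes fixed in advance. Let $n=\lceil40D\rceil$, $i_0=\lceil\log_2n\rceil$ and $I=i_0+\lceil2K\rceil$.

The *warm-up schedule* runs stages $i=I,I-1,\dots,0$. Stage $i$ uses the step size $\eta_i=2^{-i}\eta$, with $\eta$ from (1). It lasts $2n$ steps if $i>i_0$, and $n^2$ steps if $1\le i\le i_0$. These stages take $T_w=O(D^2\log(2D))$ steps in total, and stage $0$ takes the remaining steps.

**Theorem 4.** If $T\ge2T_w$, then SGD with the warm-up schedule satisfies $\Delta(x_T)\le\varepsilon_T$ with probability at least $1-2\delta$.

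**Proof sketch.** While the noise is negligible, the gradient norm is almost monotone, and $O(D)$ steps halve our upper bound on it. The step size can then double. In the last $O(\log D)$ stages we control the gradient through the gap instead.

**Theorem 5.** Let $K$ exceed an absolute constant, and fix any $\gamma_0,\dots,\gamma_{T-1}\ge0$. Suppose GD with these steps guarantees $\Delta(x_T)\le L_0R^2$ on every instance of Assumption 1 in dimension at most two. Then $T=\Omega(K^2/\log K)$.

**Proof sketch.** The sum of the step sizes must grow by a factor $e^{\Omega(K)}$. A step that multiplies this sum by $1+h/K$ has length $\Omega(h/L_1)$ on some instance, and can be made to land where the gradient is $e^{\Omega(h)}$ times larger. The schedule must then spend $\Omega(h/\log K)$ steps warming up again.

## 4 Conclusion

Clipped SGD clips $\Theta((L_1R)^{4/3})$ times in the worst case. This is few enough for it to beat every predetermined schedule, and many enough to spoil the plain average.

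Logarithmic gaps remain in Corollary 1 and between Theorems 4 and 5. Our count uses double sampling and light tails. We do not determine it for single-sample clipping under heavy-tailed noise.

## References

1. F. Alimisis, R. Islamov, A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv preprint, 2025.
2. J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2024.
3. A. Attia, T. Koren. SGD with AdaGrad stepsizes: full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. ICML, 2023.
4. T. El Bakkali El Kadi, S. Chezhegov, A. Beznosikov, S. Horváth, E. Gorbunov. High-probability convergence of clipped SGD under heavy-tailed noise and $(L_0,L_1)$-smoothness. arXiv:2505.20817.
5. O. Gaash, K. Y. Levy, Y. Carmon. Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions. arXiv:2502.16492.
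6. E. Gorbunov et al. Methods for convex $(L_0,L_1)$-smooth optimization: clipping, acceleration, and adaptivity. ICLR, 2025.
7. C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.
8. G. Kornowski, O. Shamir. Open problem: anytime convergence rate of gradient descent. COLT, 2024.
9. D. Kovalev, G. Malinovsky. Near-optimal methods for generalized Lipschitz convex optimization. arXiv:2611.20318.
10. A. A. Markov. On a question of D. I. Mendeleev. *Zap. Imp. Akad. Nauk*, 1889.
11. Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. ICLR, 2024.
12. A. Riabinin, A. Veprikov, A. Bolatov, M. Takáč, A. Beznosikov. Where does warm-up come from? Adaptive scheduling for norm-constrained optimizers. arXiv:2602.05813.
13. M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part I. arXiv:2610.21461.
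14. M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part IV. arXiv:2612.10111.
15. A. Tyurin. Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness. arXiv preprint, 2025.
16. D. Vankov, A. Rodomanov, A. Nedich, L. Sankar, S. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. ICLR, 2025.
17. M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv preprint, 2023.
18. J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. ICLR, 2020.

## A Lemmas for $(L_0,L_1)$-smooth functions

Rescaling the argument and the values of $f$ sets $L_0$ and $L_1$ to any positive numbers while preserving $K$ and all our statements. For the upper bounds we take $L_0=L_1=1$, so $R=K$. Then (1) gives
$$c\ge10,\quad \eta\le\tfrac1{176},\quad \tfrac1{18}\le\eta c\le\tfrac1{16},\quad \eta\sigma\sqrt\ell\le\tfrac1{160},\quad \eta\sigma\sqrt T\le\tfrac K{16},\tag{2}$$
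and $\varepsilon_T=2D^2/(\eta T)+3\eta\sigma^2\ell$.

**Lemma 1.** Let $G=\|\nabla f(x)\|$ and $P=\langle\nabla f(x),x-x^\star\rangle$. For all $y$:

- (i) $1+\|\nabla f(y)\|\le(1+G)e^{\|y-x\|}$.
- (ii) $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+(1+G)\phi(\|y-x\|)$.
- (iii) $P-\Delta(x)\ge(1+G)\log(1+G)-G\ge G^2/(2+G)$.
- (iv) $G\le4\Delta(x)+2\sqrt{\Delta(x)}\le5\Delta(x)+1$.

*Proof.* Part (i) is Grönwall's inequality on the segment from $x$ to $y$. It bounds the Hessian there, and integrating twice gives (ii).

For (iii), assume $G>0$ and let $y=x^\star+s\nabla f(x)/G$. Convexity at $x$ and part (ii) at $x^\star$ give
$$f(x)-P+sG\le f(y)\le f(x^\star)+\phi(s).$$
Take $s=\log(1+G)$. The second inequality follows from $\log(1+G)\ge2G/(2+G)$.

For (iv), apply (ii) with $y=x-\nabla f(x)/(2+2G)$ and use $\phi(s)\le s^2$ on $[0,1]$. This gives $G^2\le4(1+G)\Delta(x)$, which we solve for $G$. ∎

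## B Lemmas for proving Theorems 1 and 4

In this appendix $x_{t+1}=x_t-\gamma_tg_t$, where $\gamma_t\in(0,\eta]$ is determined before $g_t$ is drawn. Put $\xi_t=g_t-\nabla f(x_t)$. Call step $t$ *safe* if $\gamma_t(1+G_t+\sigma)\le1/4$.

**Lemma 2.** If step $t$ is safe, then for every $z$:

- (i) $\Delta_{t+1}\le\Delta_t-\frac{\gamma_t}2(G_t^2-\sigma^2)$.
- (ii) $G_{t+1}^2\le G_t^2+\sigma^2$.
- (iii) $R_{t+1}^2\le R_t^2-\gamma_tP_t-2\gamma_t\langle\xi_t,x_t-x^\star\rangle+2\gamma_t^2\sigma^2$.
- (iv) $f(x_{t+1})-f(z)\le\dfrac{\|x_t-z\|^2-\|x_{t+1}-z\|^2}{2\gamma_t}+\gamma_t\sigma^2-\langle\xi_t,x_t-z\rangle$.

*Proof.* The step $d=-\gamma_tg_t$ has norm at most $1/4$, so Lemma 1(ii) gives
$$f(x_{t+1})\le f(x_t)+\langle\nabla f(x_t),d\rangle+\|d\|^2/(4\gamma_t).\tag{3}$$
Part (i) follows because $\frac12\|g_t\|^2-\langle\nabla f(x_t),g_t\rangle=\frac12(\|\xi_t\|^2-G_t^2)$.

For (ii), let $M=\gamma_t\int_0^1\nabla^2f(x_t+sd)\,ds$. Lemma 1(i) gives $0\preceq M\preceq \mathrm{Id}$, and
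$$\nabla f(x_{t+1})=(\mathrm{Id}-M)\nabla f(x_t)-M\xi_t.$$
In an eigenbasis of $M$, each coordinate of this vector is a convex combination of the corresponding coordinates of $\nabla f(x_t)$ and $-\xi_t$. Its square is therefore at most the sum of their squares.

For (iii), expand $R_{t+1}^2$ and use $\|g_t\|^2\le2G_t^2+2\sigma^2$. By Lemma 1(iii), $2\gamma_t^2G_t^2\le2\gamma_t^2(2+G_t)P_t\le\gamma_tP_t$.

For (iv), convexity and (3) give $f(x_{t+1})-f(z)\le\langle g_t-\xi_t,x_{t+1}-z\rangle+\|d\|^2/(4\gamma_t)$. Now use
$$2\gamma_t\langle g_t,x_{t+1}-z\rangle=\|x_t-z\|^2-\|x_{t+1}-z\|^2-\|d\|^2$$
and $-\langle\xi_t,d\rangle\le\gamma_t\sigma^2+\|d\|^2/(4\gamma_t)$. ∎

**Lemma 3.** With probability at least $1-2\delta$, the following hold for every $t\le T$ such that steps $0,\dots,t-1$ are safe.

(a) $R_t^2+\sum_{s<t}\gamma_sP_s\le D^2$.

(b) If $s<t$ and $\gamma_s=\dots=\gamma_{t-1}=\gamma$, then
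$$\Delta_t\le\min\Big\{\Delta_s,\frac{D^2}{\gamma(t-s)}\Big\}+3\gamma\sigma^2\ell.$$

*Proof.* The concentration steps below are trivial when $\sigma=0$, so assume $\sigma>0$.

(a) The variables $-2\gamma_s\langle\xi_s,x_s-x^\star\rangle\mathbf 1\{R_s\le D\}$ are martingale differences bounded by $2\eta\sigma D$. By (2) and the maximal Azuma inequality, all their partial sums are at most $D^2/8$, except with probability $e^{-D^2/(2K^2)}\le\delta$.

On this event we induct on $t$. Summing Lemma 2(iii) bounds the left side of (a) by $K^2+D^2/8+K^2/128\le D^2$.

(b) Fix $s<t$ and $u\in\{x_s,x^\star\}$. Condition on everything preceding the draw of $g_s$, and put $\gamma=\gamma_s$. Shift indices so that $s=0$. For $0\le i<t$ let $w_i=1/(t-i)$, and define
$$z_0=u,\qquad w_iz_i=w_{i-1}z_{i-1}+(w_i-w_{i-1})x_i.$$
Let $\delta'=\delta/(T(T+1))$. Hoeffding's lemma with parameter $1/(\gamma\sigma^2)$ and Markov's inequality show that, with probability at least $1-\delta'$,
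$$-\sum_{i<t}w_i\langle\xi_i,x_i-z_i\rangle\le\frac1{2\gamma}\sum_{i<t}w_i^2\|x_i-z_i\|^2+\gamma\sigma^2\log\frac1{\delta'}.\tag{4}$$

Suppose that (4) and the hypotheses of (b) hold. Sum Lemma 2(iv) with $z=z_i$ and weights $w_i$, and apply (4). For $i\ge1$ we have $w_i(x_i-z_i)=w_{i-1}(x_i-z_{i-1})$ and $1/w_i+1=1/w_{i-1}$. Hence
$$(w_i+w_i^2)\|x_i-z_i\|^2=w_{i-1}\|x_i-z_{i-1}\|^2,$$
and the distance terms telescope to at most $\|x_0-u\|^2/(\gamma t)$.

For the function values, convexity and the identity $(t-j)(w_j-w_{j-1})=w_{j-1}$ give
$$\sum_{i<t}w_if(z_i)\le f(u)+\sum_{j=1}^{t-1}w_{j-1}f(x_j).$$
So the weighted sum of the left sides is at least $f(x_t)-f(u)$. Since $\sum_iw_i\le1+\log T$,
$$f(x_t)-f(u)\le\frac{\|x_0-u\|^2}{\gamma t}+\gamma\sigma^2\Big(1+\log T+\log\frac1{\delta'}\Big).$$
The last parenthesis is at most $3\ell$. Take a union bound over $s$, $t$ and $u$, and use (a) when $u=x^\star$. ∎

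## C Proof of Theorem 1

Every step is safe, because $G_t\le\|g_t^c\|+\sigma$ gives $\gamma_t(1+G_t+\sigma)\le\eta(1+c+2\sigma)\le1/4$. We work on the event of Lemma 3 and put $E=3\eta\sigma^2\ell\le3c/1600$.

**The gap decreases along $\mathcal T_1$.** Let $t\in\mathcal T_1$. Then $G_t\ge0.9\|g_t^c\|\ge0.9c\ge9\sigma$, and so $\gamma_tG_t\ge0.9\eta c\ge1/20$. Lemma 2(i) gives $\Delta_{t+1}\le\Delta_t-G_t/41$. In particular,
$$\Delta_t\ge c/46.\tag{5}$$
Let $t'$ be the next clipped iteration, or $T$ if there is none. All steps strictly between $t$ and $t'$ have size $\eta$, so Lemma 3(b) gives $\Delta_{t'}\le\Delta_{t+1}+E$. Since $E\le G_t/480$,
$$\Delta_{t'}\le\Delta_t-G_t/50.\tag{6}$$

**Counting.** Fix $J>0$. A clipped iteration with $P_t\ge JG_t$ has $\gamma_tP_t\ge J/20$. By Lemma 3(a), there are at most $20D^2/J$ of these.

Let $\mathcal B$ be the set of remaining clipped iterations. For $t\in\mathcal B$, Lemma 1(iii) gives $\Delta_t\le JG_t$ and $G_t\le e^{J+1}$. By (6), each $t\in\mathcal B$ therefore satisfies $\Delta_{t'}\le e^{-1/(50J)}\Delta_t$.

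The first element of $\mathcal B$ has gap at most $Je^{J+1}$. By Lemma 3(b) and (6), its gap is also at most $\Delta_0+E$. The last element satisfies (5). Hence, if $\mathcal B$ is nonempty,
$$|\mathcal B|\le1+50J\log\min\{5Je^{J+1},\ 5\Delta_0+1\}.$$
For $J=D^{2/3}\ge1$ the logarithm is at most $4J$, so $|\mathcal T_1|\le221D^{4/3}$. Alternatively, let $W=\log(e+\Delta_0)$ and $J=D/\sqrt W$. The logarithm is then at most $3W$, so $|\mathcal T_1|\le1+170D\sqrt W$. Thus $|\mathcal T_1|\le N$.

**The outputs.** If $T\ge2N$ then $|\mathcal T_2|\ge T/2$. Since $P_t\ge\Delta_t$, Lemma 3(a) bounds the mean of $\Delta_t$ over $\mathcal T_2$ by $2D^2/(\eta T)$. Jensen's inequality gives the claim for $\bar x$.

Next choose $s$ with $\Delta_s\le2D^2/(\eta T)$. Let $t$ be the first clipped iteration with $t\ge s$, or $T$ if there is none. Then (6) and Lemma 3(b) give $\Delta_T\le\Delta_t\le\Delta_s+E\le\varepsilon_T$. ∎

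## D Proofs of Theorem 2 and Corollary 1

**Lemma 4.** For each $a\ge1$ there is an even convex $\psi_a\in C^2(\mathbb R)$ with $\psi_a(0)=0$ and $\psi_a''(0)=1$ such that, for $s>0$:

- (i) Both $\psi_a''(s)$ and $\psi_a'(s)/s$ are at most $1+\psi_a'(s)$.
- (ii) $\psi_a'(s)\le\min\{a,e^s\}$, and $\psi_a'(s)=a$ when $s\ge\log(1+a)+1$.
- (iii) $\psi_a(s)\ge s-2$, and $\psi_a(s)=\phi(s)$ when $s\le\log(1+a)-1$.

*Proof.* For $s\ge0$ set $\psi_a''(s)=e^s\omega(s)$, where $\omega(s)=\min\{1,(r_a-s)_+\}$ and $r_a$ is chosen so that $\int_0^\infty\psi_a''=a$. Then $r_a>1$ and $\log(1+a)\le r_a\le\log(1+a)+1$. This gives (ii) and the second part of (iii). The first part follows from $\psi_a\ge\psi_1$ and $r_1<2$.

Since $\omega$ is nonincreasing, $\psi_a'(s)\ge\omega(s)(e^s-1)\ge\psi_a''(s)-1$. Averaging this bound on $\psi_a''$ over $[0,s]$ completes (i). ∎

We also use the convex $C^2$ function $\chi_a$ that equals $\psi_a$ on $[0,\infty)$ and $\psi_1$ on $(-\infty,0]$. It satisfies $-1\le\chi_a'\le a$ and $\chi_a(s)\ge|s|-2$.

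**Proof of Theorem 2.** Normalize to $L_0=L_1=2$, so $R=K/2$. Let $w=K/(8\sqrt m)$, which is at least $m$. Let $a_j=2^{m+j}$, and define
$$f(x)=\sum_{j=1}^m\psi_{a_j}(x^{(j)})+\psi_{a_0}(\|x\|),\qquad x_0=(4w,\dots,4w).\tag{7}$$
Then $x^\star=0$, $\|x_0\|=R$ and $\Delta_0\le8w4^m+2^mR\le K4^m$.

By Lemma 4(i), the separable part and the radial part of $f$ are each $(1,1)$-smooth. Their gradients have a nonnegative inner product, so each has norm at most $\|\nabla f\|$. Hence $f$ is $(2,2)$-smooth.

Let $\tau_t=\sum_{s<t}\gamma_s$. Since $|\partial_jf|\le2a_j$,
$$a_j\tau_t\le w\quad\Longrightarrow\quad x_t^{(j)}\ge2w\ge\log(1+a_j)+1\quad\Longrightarrow\quad G_t\ge a_j.\tag{8}$$
Suppose $a_1\tau_t\le w$, and take the largest $j\le m$ with $a_j\tau_t\le w$. Either $j=m$ or $2a_j\tau_t>w$. In both cases the bound on the step length gives
$$\gamma_t\le\frac h{2a_j}\le\frac hw\Big(\tau_t+\frac w{a_m}\Big).$$
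So $\tau_t+w/a_m$ grows by a factor of at most $1+h/w$ in this step. By induction, every $t\le mw/(4h)=K\sqrt m/(32h)$ satisfies
$$\tau_t\le e^{m/4}w/a_m\le w/a_{m/2}.$$

By (8), the first $m/2$ coordinates of these iterates are at least $2w$. The same holds throughout their convex hull. Since $2w\ge\log(1+a_1)+2$, both $f$ and $\|\nabla f\|$ are at least $a_1$ there. ∎

**Proof of Corollary 1.** Normalize to $L_0=L_1=1$, so the required error is $K^2$. We may assume $1\le T\le K^2$. Let $h=\eta c$. We rule out three cases, each for both outputs.

1. Suppose $\eta<K^{-4}$. Take $f=\psi_{K^2}$ and $x_0=K$. All iterates lie in $[K-1,K]$, where $f>K^2$.

2. Suppose $\eta\ge K^{-4}$ and $c>a:=e^{K/2}$. Take $f=\chi_a$ and $x_0=K$. Nothing is clipped, $f(x_0)\ge a$, and $x_t\le K-\eta(a-T)\le-K^3$ for $1\le t\le T$. So both outputs have error above $K^2$.

3. Suppose $\eta\ge K^{-4}$, $c\le e^{K/2}$ and $h\ge20\log K$. Take $f(x)=\phi(|x|)$ and $x_0=\min\{K,h/2\}$. Then $f'(x_0)\ge\min\{e^{K/2},K^4h\}\ge c$. The iterates alternate between $x_0$ and $x_0-h\le-x_0$, and all are clipped. Both outputs have error at least $\phi(10\log K)>K^2$.

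Therefore $h<20\log K$. Apply Theorem 2 with the largest admissible $m$, for which $2^m>K^2$. ∎

## E Proof of Theorem 3

(a) Normalize to $L_0=L_1=1$. All iterates lie within $D$ of $x^\star$, so $\|\hat x-\bar x\|\le2D|\mathcal T_1|/T\le s$. Parts (ii) and (iv) of Lemma 1 give
$$\Delta(\hat x)\le\Delta(\bar x)+\|\nabla f(\bar x)\|(e^s-1)+\phi(s)\le4e^s\Delta(\bar x)+(e^s-1)^2+\phi(s).$$
The last two terms sum to $\phi(2s)-\phi(s)$.

(b) Use the instance (7), with $L_0=L_1=2$ and the largest admissible $m$. By Lemma 4(i), $\partial_jf(x)$ equals $x^{(j)}$ times a factor in $[0,2+2\|\nabla f(x)\|]$. Since $\gamma_t(2+2G_t)\le1$, all coordinates remain nonnegative.

The proof of Theorem 2 applies with $h=1$. So the first $m/2$ coordinates are at least $2m$ for all $t\le m^2/4$. It follows that
$$\|\hat x\|\ge\sqrt{\frac m2}\cdot\frac{m^3}{2T}\ge s':=\frac{m^{7/2}}{3T}.$$
Since $T\ge m^{5/2}$, we have $s'\le m/3\le\log(1+a_0)-1$. Hence $f(\hat x)\ge\psi_{a_0}(s')=\phi(s')$. Finally, $m=\Theta(K^{2/3})$. ∎

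## F Proof of Theorem 4

Normalize to $L_0=L_1=1$ and work on the event of Lemma 3. By (2), step $t$ is safe whenever $\gamma_tG_t\le1/5$. We show by induction that every step is safe.

**Stages $i\ge i_0$.** We claim that each such stage starts with $\eta_iG\le1/8$. For $i=I$ this follows from $G_0\le e^K$, which is Lemma 1(i).

These stages have at most $n^2$ steps and satisfy $n\eta_i\sigma\sqrt\ell\le1/160$. By Lemma 2(ii), $\eta_i^2G_t^2$ increases by at most $160^{-2}$ within the stage. So if the claim holds for stage $i$, all its steps are safe.

Now let $i>i_0$. After $n$ steps of the stage, Lemma 3(b) gives
$$\eta_i\Delta\le D^2/n+3\eta_i^2\sigma^2\ell\le2D^2/n.$$
Summing Lemma 2(i) over the next $n$ steps shows that one of them has $\eta_i^2G_t^2\le4D^2/n^2+\eta_i^2\sigma^2$. By Lemma 2(ii), the stage ends with
$$\eta_i^2G^2\le\frac{4D^2}{n^2}+(n+1)\eta_i^2\sigma^2\le\frac1{400}+\frac1{160^2}\le\frac1{16^2}.$$
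This proves the claim for stage $i-1$.

**Stages $i<i_0$.** Stage $i+1$ consists of $n^2$ safe steps. By Lemma 3(b) it ends with
$$\eta_{i+1}\Delta\le D^2/n^2+3/160^2\le1/1000.$$
Consider a time $t$ in stage $i$ such that all earlier steps are safe. Lemma 3(b) gives $\eta_i\Delta_t\le2/1000+3/160^2\le1/400$. Lemma 1(iv) then gives $\eta_iG_t\le1/80+1/176$, so step $t$ is safe too.

Stage $0$ has at least $T/2$ steps of size $\eta$. Lemma 3(b) therefore gives $\Delta_T\le\varepsilon_T$. ∎

## G Proof of Theorem 5

Normalize to $L_0=L_1=2$, so $R=K/2$ and the guarantee reads $\Delta_T\le2R^2$. We may assume $T\le K^2$. Let $\tau_t=\sum_{s<t}\gamma_s$.

**Step 1: the sum of the step sizes is polynomial in $K$.** Apply the guarantee to $f(x)=\lambda^2x^2/2$ with $x_0=R$ and $|\lambda|\le1$. It shows that the polynomial $\lambda\prod_{t<T}(1-\gamma_t\lambda^2)$ is bounded by $2$ on $[-1,1]$. Its third derivative at $0$ is $-6\tau_T$.

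Markov's polynomial inequality [10] states that $\max_{[-1,1]}|Q'|\le(\deg Q)^2\max_{[-1,1]}|Q|$. Three applications give $\tau_T\le(2T+1)^6\le K^{13}$.

**Step 2: a family of instances on which no step can be very long.** Take unit vectors $n_1,n_2\in\mathbb R^2$ with $\langle n_1,n_2\rangle=-1/2$. Write $u=\langle n_1,x\rangle$ and $v=\langle n_2,x\rangle$. For $a,b\ge1$ let
$$f(x)=\chi_a(u)+\chi_b(v),\qquad p=\chi_a'(u),\quad q=\chi_b'(v).$$
Then $\|\nabla f\|^2=p^2-pq+q^2\ge(|p|+|q|)^2/4$ and $\|\nabla^2f\|\le2+|p|+|q|$. So $f$ is $(2,2)$-smooth, with minimizer $0$. Since $\|x\|^2=\frac43(u^2+uv+v^2)$, any start with $|u_0|,|v_0|\le R/2$ is admissible. In these coordinates GD reads
$$u_{t+1}=u_t-\gamma_t(p_t-q_t/2),\qquad v_{t+1}=v_t-\gamma_t(q_t-p_t/2).$$

The guarantee forces $|u_T|+|v_T|\le2R^2+4$. Step $t$ decreases $v+u/2$ by $\frac34\gamma_tq_t$, so $\sum_t\gamma_tq_t=O(K^2)$. Since $q_t\ge-1$, the negative terms of this sum total at least $-\tau_T$. The same argument applies to $p$. Hence, on every admissible instance and for every $t<T$,
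$$\gamma_tp_t\le K^{14}-1\qquad\text{and}\qquad\gamma_tq_t\le K^{14}-1.\tag{9}$$

**Step 3: an instance tailored to time $t$.** Set
$$r=R/8,\qquad\theta_t=\tau_t+e^{-r},\qquad h_t=r\gamma_t/\theta_t.$$
Fix $t\le T$ with $\theta_t\le1$, and let $V=\log(1/\theta_t)\in[0,r]$. Choose
$$a=r/\theta_t,\qquad u_0=4r,\qquad v_0=V-a\tau_t/2,$$
and any $b\ge1$. This start is admissible. For $s\le t$, the bounds $p\le a$ and $q\ge-1$ give
$$u_s\ge3r-\tfrac12\ge\log(1+a)+2,\qquad v_s\le V+1.$$
Thus $p_s=a$ and $q_s\le e/\theta_t$ for all $s\le t$, and $f(x_t)\ge a$. This has two consequences.

First, if $\theta_T\le1$, then taking $t=T$ gives $r/\theta_T\le2R^2$. So in every case $\theta_T\ge1/(8K)$.

Second, if $t<T$, then $h_t=\gamma_tp_t\le K^{14}-1$ by (9), and
$$v_{t+1}\ge V+\frac{h_t}2-e\Big(1+\frac{h_t}r\Big)\ge V+\frac{h_t}4-3.\tag{10}$$

**Step 4: a long step is followed by many short ones.** Let $H=140\log K$, and call step $t$ *long* if $h_t\ge H$. Fix a long step $t$ with $\theta_t\le1$, and define
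$$S_k=\theta_te^{-h_t/5}+\gamma_{t+1}+\dots+\gamma_{t+k}.$$

Suppose $S_k\le1$ and $t+k+1<T$. Use the instance of Step 3 with $b=1/S_k$. Steps $t+1,\dots,t+k$ decrease $v$ by at most $(b+\frac12)S_k\le\frac32$. Also $\log(1+b)+1\le V+h_t/5+2$. Since $h_t\ge140$, inequality (10) and Lemma 4(ii) give $q_{t+k+1}=b$. Now (9) yields $S_{k+1}\le K^{14}S_k$.

By induction, $S_k\le\theta_te^{-h_t/10}$ for every $k\le h_t/H$ with $t+k<T$. For these $k\ge1$ we get $h_{t+k}\le re^{-h_t/10}<H$. So at least $\lfloor h_t/H\rfloor\ge h_t/(2H)$ steps separate $t$ from the next long step, if there is one.

**Step 5: summation.** Let $t^*$ be the first time with $\theta_{t^*}>1$, or $T$ if there is none. Then $\theta_{t^*}\ge1/(8K)$.

Among the steps $t<t^*$, those that are not long contribute at most $HT$ to $\sum_th_t$. By Step 4, the long ones other than the last contribute at most $2HT$. The last long step has $\log(1+h_t/r)\le14\log K$. Therefore
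$$r-\log(8K)\le\log\frac{\theta_{t^*}}{\theta_0}=\sum_{t<t^*}\log\Big(1+\frac{h_t}r\Big)\le\frac{3HT}r+14\log K.$$
Since $r=K/16$, this gives $T=\Omega(K^2/\log K)$. ∎
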